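# CRITICAL MOMENTS OF THE REGENERATION TIME FOR ADAPTIVE AVERAGE-COST CONTROL WITH UNKNOWN DISTURBANCE DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much stability is needed for adaptive average-cost control of $x_{t+1}=F(x_t,a_t,\xi_t)$ when the observed i.i.d. disturbances have an unknown density. The spaces are Borel, the dynamics and costs are only measurable, and costs may be unbounded. We assume that the densities lie between known envelopes whose ratio has all moments, that a minorization holds on some set, and that some policy keeps returning to that set, however slowly. An optimal policy is required to be stable only under its own density: its regeneration time has a moment of order $p$, and its cycle cost a moment of order greater than one.

For densities of Hölder smoothness $\alpha$ on $[0,1]^k$, one adaptive policy attains the optimal cost almost surely at every such density if $p>1+k/(2\alpha)$. If the moments are locally bounded and the optimal cost is continuous in the density, the threshold drops to $1+k/(4\alpha+k)$. Under these two extra conditions, $p>2$ suffices on any closed convex class, with no smoothness. None of the three exponents can be lowered, even for countable state spaces and bounded costs.

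*2020 Mathematics Subject Classification:* 93E20, 93E35, 90C40, 62G07.
*Keywords and phrases:* Markov control process, adaptive policy, average cost, regeneration, density estimation.

## 1 Introduction

Let a controlled process be given by

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$

where $F$ is known and the disturbances $\xi_t$ are observed, independent, and have an unknown density $\rho$. Mandl's principle of estimation and control [19] tells the controller to estimate $\rho$ and act as if the estimate were true. Average optimal policies of this kind were constructed in [7], [10] for bounded costs, and by Gordienko and Minjárez-Sosa [8] and Minjárez-Sosa [20] for unbounded costs.

These proofs need a policy computed for one density to remain stable under another. In [20] this is guaranteed by a known Lyapunov function that works for every stationary policy. Hypotheses of the same type persist in later work. Kara, Raginsky and Yüksel [13] use ergodicity and continuity conditions. Adler and Subramanian [1] assume that the optimal policy for each parameter is geometrically ergodic under every other parameter. The methods of [17], [18] fall back on a known policy with a drift condition outside a finite set. Ryabko and Hutter [24] allow very general environments, but only countably many. Several of these works use weaker observations than ours or give finite-time bounds, which we do not.

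When $\rho$ is known, only the optimal policy has to be stable. We determine when the same is true for unknown $\rho$. Our standing assumptions are two-sided envelopes for the densities, a minorization condition, and the existence of some recurrent policy, whose return time and return cost may have infinite mean. We measure stability by the $p$-th moment of the regeneration time, together with a moment of order greater than one of the cycle cost. Optimality is in the almost sure sense, and $\kappa$ denotes an entropy exponent of the class of densities.

* Suppose the optimal policy for the true density is stable under that density. Then $p>1+\kappa/2$ suffices for adaptive optimality (Theorem 4.2). For Lipschitz families with a bounded finite-dimensional parameter, any $p>1$ suffices.
* Suppose the class is closed and convex, the optimal cost is continuous, and the optimal policies for densities near the true one have bounded moments, *each under its own density*. Then $p>1+\kappa/(4+\kappa)$ suffices. With no entropy condition at all, $p>2$ suffices (Theorem 5.3).
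* For Hölder classes, where $\kappa=k/\alpha$, both thresholds are sharp. The exponent $2$ is sharp for the class of all densities between $1/2$ and $2$. Below the thresholds there are models in which every adaptive policy incurs the worst possible cost at some density (Theorem 6.1).

Critical exponents of a different kind, for the growth of a nonlinearity, are known in adaptive stabilization [9]. We know of no earlier threshold relating recurrence to the size of the class of disturbance laws.

The first policy combines a standard estimator with cost-biased selection, as in Kumar and Becker [15]. The second result cannot be read off from an estimation rate, and in the case $p>2$ no uniform rate need exist. We construct instead an estimator under which prescribed rare events stay rare, although these events depend on the estimate itself (Theorem 5.1). The minimax argument follows the literature on testing forecasters [25] and is close in spirit to outcome indistinguishability [4]. We combine it with the pinning argument of [21], [23] and a martingale estimate that controls polynomially small probabilities. A similar gain over the estimation rate occurs in sample amplification [2].

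Section 2 describes the model. Section 3 gives a control scheme common to both policies, which are treated in Sections 4 and 5. Section 6 contains a queueing example and the impossibility results.

## 2 The control model

The state space $X$, the action space $A$ and the disturbance space $S$ are Borel spaces. The set $\mathbb K$ of admissible state-action pairs is Borel, and the set $\mathbb F$ of stationary policies is nonempty. The maps $F:\mathbb K\times S\to X$ and $c:\mathbb K\to[0,\infty)$ are measurable. A policy may use past states, actions and disturbances, and independent uniform random variables.

Densities are taken with respect to a known probability measure $\lambda$ on $S$. We write $q^n$ for the law of $n$ independent disturbances with density $q$, and $q^nu$ for the integral of $u$. The letter $K$ denotes constants that may change from line to line.

**Assumption 2.1** *There is a measurable $B:S\to[1,\infty)$ with $\int B^n d\lambda<\infty$ for all $n$, such that the unknown density belongs to a known subset $D$ of*
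$$D_B:=\Big\{q:\ \int q\,d\lambda=1,\ \ 1/B\le q\le B\Big\}.$$

This covers Gaussian laws with bounded unknown mean, Poisson laws with mean in a compact subset of $(0,\infty)$, and mixtures within either family. We give $D_B$ the Hellinger distance $h(\rho,q)=\|\sqrt\rho-\sqrt q\|_{L_2(\lambda)}$. For $n\ge0$ and $0<\delta<1$,

$$h^2\le\|\rho-q\|_1\le2h,\qquad \int B^n(\rho-q)^2d\lambda\le K_{n,\delta}\,h^{2-\delta}.\tag{2}$$

The last bound follows from $(\rho-q)^2\le4B^{1+\delta/2}|\sqrt\rho-\sqrt q|^{2-\delta}$ and Hölder's inequality. For $\kappa>0$, we say that $D$ satisfies $(E_\kappa)$ if, for all $0<\delta\le1$, it is covered by at most $\exp(K\delta^{-\kappa})$ balls of radius $\delta$.

**Assumption 2.2** *a) There are a Borel set $G\subset\mathbb K$, constants $\psi>0$, $B_0\ge1$ and a probability measure $m$ on $X$ such that, for all Borel $E\subset X$,*
$$\lambda\{s:\ B(s)\le B_0,\ F(x,a,s)\in E\}\ge\psi\, m(E),\qquad(x,a)\in G.$$
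*b) There is a policy $\pi^0$ under which $(x_t,a_t)\in G$ infinitely often, almost surely, for every initial state and every $\rho\in D$.*

**Optimality criteria.** Put

$$J_\rho(\pi,x):=\limsup_n\frac1nE^{\pi}_{\rho,x}\sum_{t<n}c(x_t,a_t),\qquad \bar J:=\limsup_n\frac1n\sum_{t<n}c(x_t,a_t),$$

and $g^*(\rho):=\inf_{\pi,x}J_\rho(\pi,x)$. A policy is *self-optimizing at $\rho$* if $\bar J\le g^*(\rho)$ almost surely for every initial state.

If $c$ is bounded, or if the costs have a uniformly bounded moment of order greater than one as in [20, Lemma 3.3], the averages are uniformly integrable. Then $J_\rho\le E\bar J$, and a self-optimizing policy is also optimal for the expected average cost.

**Cycles.** We use Nummelin's splitting [22]. A measurable Radon–Nikodym derivative of $\psi m$ with respect to the kernel in Assumption 2.2(a) gives a measurable $\varphi:\mathbb K\times S\to[0,1]$. It vanishes unless $(x,a)\in G$ and $B(s)\le B_0$, and satisfies
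$$\int1_E[F(x,a,s)]\,\varphi(x,a,s)\,\lambda(ds)=\psi\, m(E),\qquad (x,a)\in G.$$
Let $U_t$ be independent uniform variables on $[0,1]$. For $q\in D_B$, a *$q$-renewal* occurs at time $t+1$ if
$$U_t<\frac{\varphi(x_t,a_t,\xi_t)}{B_0\,q(\xi_t)}.$$

Suppose the true density is $\rho$ and $(x_t,a_t)\in G$. The conditional probability of a $q$-renewal with $x_{t+1}\in E$ is $(\psi/B_0)\mu(E)$, where $\mu(E)=\psi^{-1}\int1_E(F)\,\varphi\,(\rho/q)\,d\lambda$. Hence, with the total variation norm,

$$B_0^{-2}m\le\mu\le B_0^2m,\qquad\|\mu-m\|\le(B_0/\psi)\|\rho-q\|_1.\tag{3}$$

In particular, $q$-renewals are true regenerations when $\rho=q$.

Let $P_\rho^{q,f}$ describe the process with $x_0\sim m$, policy $f\in\mathbb F$, disturbance density $\rho$, and $q$-renewals. Let $\tau$ be the first renewal time and $C:=\sum_{t<\tau}c(x_t,a_t)$. Throughout, fix $p>1$ and $1<r\le\min\{p,2\}$, and define

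$$M(q,f):=E_q^{q,f}[\tau^p+C^r],\qquad g(q,f):=\frac{E_q^{q,f}C}{E_q^{q,f}\tau}.$$

If $M(q,f)<\infty$, the renewal reward theorem shows that $g(q,f)$ is the average cost of $f$ under $q$ from $m$-almost every state. We call $f$ *optimal for $q$* if $g(q,f)=g^*(q)$. Both $M$ and $g$ involve only one density.

**Remark 2.3** a) Assumption 2.2(b) is necessary for the existence of a policy that is self-optimizing on all of $D$ whenever $\inf_{\mathbb K\setminus G}c>g^*(\rho)$ for all $\rho\in D$.

b) A drift condition like that of [20], imposed on the single pair $(q,f)$, makes $M(q,f)$ finite for every $p$. Suppose $V\ge\max\{1,c(\cdot,f)^r\}$, $\int V\,dm\le b_0$, $\beta_0<1$, and
$$\int V[F(x,f(x),s)]\,q(s)\lambda(ds)\le\beta_0V(x)+b_01_G(x,f(x)).$$
The kernel killed at renewals contracts $V+b_0B_0/\psi$ by a factor less than one. So $E_q^{q,f}[V(x_t);\tau>t]$ decays geometrically, and Minkowski's inequality bounds $M(q,f)$.

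## 3 Preliminaries on control by cycles

Fix $\beta\in(1/p,1)$, to be specified later, and $\epsilon\in(0,1/2)$ such that
$$r_1:=(1-\epsilon)\min\{r,\beta p\}>1.$$
Note that $r_1<2$. For $j\ge0$ we abbreviate $N=2^j$ and $\ell=\lceil N^\beta\rceil$.

**Definition 3.1** *A selection rule is a sequence $(q_j,f_j)\in D\times\mathbb F$, where each pair takes finitely many values and is a measurable function of $\xi_0,\dots,\xi_{N-1}$ and an independent uniform variable. The associated policy runs in cycles $n=0,1,\dots$, starting at times $0=T_0<T_1<\cdots$.*

*Cycles $0$ and $1$ use $\pi^0$ until the next renewal for the constant density $1$. The cycles $N<n\le2N$ form stage $j$. Such a cycle ends at the first $q_j$-renewal. It uses $f_j$ for at most $\ell$ steps and then, if it has not ended, starts $\pi^0$ afresh from the current state.*

By Assumption 2.2(b), (3) and the conditional Borel–Cantelli lemma, every cycle ends almost surely.

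Given a pair $(q,f)$, put $Y:=(\tau\wedge\ell)+\sum_{t<\tau\wedge\ell}c(x_t,a_t)$ and consider the $j+2$ events
$$\{\tau>\ell\},\qquad\{Y>2^i\},\quad0\le i\le j.$$
After integrating out $x_0$ and the $U_t$, the $P_\rho^{q,f}$-probability of each event has the form $\rho^\ell u$, where $u:S^\ell\to[0,1]$ does not depend on $\rho$. Let $\mathcal U_j(q,f)$ be the list of these functions.

**Proposition 3.2** *Suppose that Assumptions 2.1 and 2.2 hold and $\rho\in D$. Put $M_j:=M(q_j,f_j)$ and $h_j:=h(q_j,\rho)+h(q_{j-1},\rho)$. Assume that almost surely:*

*i) $M_j\le j$ for all large $j$, and $M_j^nh_j\to0$ for every $n$;*

*ii) for all large $j$ and all $u\in\mathcal U_j(q_j,f_j)$,*
$$\rho^\ell u\le2\,(q_j^\ell u+N^{-2})^{1-\epsilon}.\tag{4}$$

*Then the associated policy satisfies $\bar J\le\limsup_jg(q_j,f_j)$ almost surely, for every initial state.*

**Proof:** Let $\tau_n,C_n$ be the length and cost of cycle $n$. Let $\mathcal G_n$ be generated by $T_n$, the randomization of the selection rule, and the whole record up to $(x_{T_n-1},a_{T_n-1})$, excluding $\xi_{T_n-1}$ and $U_{T_n-1}$. These $\sigma$-fields increase, and $(\tau_n,C_n)$ is $\mathcal G_{n+1}$-measurable. For a cycle of stage $j$, the pair $(q_j,f_j)$ is $\mathcal G_n$-measurable because $T_n\ge N+1$.

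By (2) and (3), the conditional law $m_n$ of $x_{T_n}$ given $\mathcal G_n$ satisfies
$$m_n\le B_0^4m,\qquad\|m_n-m\|\le Kh_j.$$
Conditionally on $\mathcal G_n$, the first $\ell$ steps of the cycle follow $P_\rho^{q_j,f_j}$ with $m$ replaced by $m_n$.

*Tails.* Let $\Omega_j$ be the event that $M_j\le j$ and (4) holds at stage $j$. Under $P_{q_j}^{q_j,f_j}$, Markov's inequality bounds the probabilities of $\{\tau>\ell\}$ and $\{Y>2^i\}$ by $M_jN^{-\beta p}$ and $2M_j2^{-ir}$. Since $M_j\ge1$, (4) gives, on $\Omega_j$,

$$P(\tau_n>\ell\mid\mathcal G_n)\le KM_jN^{-r_1},\qquad P(Y_n>y\mid\mathcal G_n)\le KM_jy^{-r_1}\quad(1\le y\le N).\tag{5}$$

Call cycle $n$ *regular* if $\Omega_j$ occurs, $\tau_n\le\ell$, and $\tau_n+C_n\le N$. Since $\sum_jjN^{1-r_1}<\infty$, (5) and the Borel–Cantelli lemma show that all but finitely many cycles are regular.

Let $\tilde\tau_n,\tilde C_n$ equal $\tau_n,C_n$ on regular cycles and zero otherwise. By (5), $E(\tilde\tau_n+\tilde C_n)^2\le KjN^{2-r_1}$, which is summable against $n^{-2}$. The martingale strong law therefore gives

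$$\sum_{i\le n}\big(\tilde C_i-E[\tilde C_i\mid\mathcal G_i]\big)=o(n),\qquad\sum_{i\le n}\big(\tilde\tau_i-E[\tilde\tau_i\mid\mathcal G_i]\big)=o(n).\tag{6}$$

*Means.* Let $1\le y<\ell$. The variable $C1\{\tau+C\le y\}$ is bounded by $y$ and depends only on the initial state and the first $\lfloor y\rfloor$ steps. Replacing $(m_n,\rho)$ by $(m,q_j)$ changes its mean by at most $Ky^2h_j$. The contribution of $\{\tau+C>y\}$ is controlled by (5) for $\tilde C_n$, and by the definition of $M_j$ for $C$. Thus, on $\Omega_j$,
$$\big|E[\tilde C_n\mid\mathcal G_n]-E_{q_j}^{q_j,f_j}C\big|\le Ky^2h_j+KM_jy^{1-r_1}.$$
Take $y=(M_j/\delta)^{1/(r_1-1)}$ with $0<\delta<1$. By (i), $y<\ell$ for large $j$, and the upper limit of the right side is at most $K\delta$. So the left side tends to zero. The same argument applies to $\tilde\tau_n$.

*Conclusion.* Fix a sample path and a finite $\gamma>\limsup_j g(q_j,f_j)$. Then $E[\tilde C_n\mid\mathcal G_n]\le\gamma E[\tilde\tau_n\mid\mathcal G_n]+o(1)$. By (6), and because only finitely many cycles are irregular,
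$$\sum_{i\le n}C_i\le\gamma T_{n+1}+o(n).$$
Eventually $T_{n+1}-T_n\le\ell=o(n)$, and always $T_n\ge n$. As costs are nonnegative, $\bar J\le\gamma$. ■

**Density estimation.** We use the classical estimator obtained from tests between Hellinger balls centered on a finite net.

**Lemma 3.3** [16], [3] *If $D$ satisfies $(E_\kappa)$, there are a constant $K_1$ and estimators $\tilde\rho_N$, based on $N$ observations and taking finitely many values in $D$, such that with $\delta_N:=K_1N^{-1/(2+\kappa)}$,*
$$\sup_{\rho\in D}\rho^N\{h(\tilde\rho_N,\rho)>\delta_N\}\le K_1\exp\big(-N^{\kappa/(2+\kappa)}\big).$$

## 4 Adaptive policies under stability at the true density

Assume $(E_\kappa)$ and $p>1+\kappa/2$, and choose $1/p<\beta<2/(2+\kappa)$. Define
$$g_p(\rho):=\inf\{g(\rho,f):\ f\in\mathbb F,\ M(\rho,f)<\infty\}.$$

**Definition 4.1** *Among the pairs $(q,f)\in D\times\mathbb F$ with $h(q,\tilde\rho_N)\le\delta_N$ and $M(q,f)\le j$, let $(q_j,f_j)$ minimize $g(q,f)$ to within $2^{-j}$. If there is no such pair, take a fixed one. Let $\pi^*$ be the associated policy.*

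One choice is made for each of the finitely many values of $\tilde\rho_N$, so no measurable selection is needed.

**Theorem 4.2** *Suppose that Assumptions 2.1 and 2.2 hold, $D$ satisfies $(E_\kappa)$, and $p>1+\kappa/2$. Then under $\pi^*$, for every $\rho\in D$ and every initial state,*
$$\bar J\le g_p(\rho)\quad\text{almost surely.}$$
*In particular, $\pi^*$ is self-optimizing at every $\rho$ that has an optimal policy $f$ with $M(\rho,f)<\infty$.*

**Proof:** We may assume $g_p(\rho)<\infty$. By Lemma 3.3, almost surely $h(\tilde\rho_N,\rho)\le\delta_N$ for all large $j$. Every pair $(\rho,f)$ with $M(\rho,f)<\infty$ is then eventually feasible in Definition 4.1. Hence $\limsup_jg(q_j,f_j)\le g_p(\rho)$, and eventually $M_j\le j$ and $h(q_j,\rho)\le2\delta_N$. This gives condition (i) of Proposition 3.2.

For $q\in D_B$ we have $\rho/q\le B^2$. A second-order Taylor expansion of $x^{1/\epsilon}$ at $1$ and (2) give
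$$\int(\rho/q)^{1/\epsilon}q\,d\lambda\le1+K\int B^{2/\epsilon}(\rho-q)^2d\lambda\le1+Kh(\rho,q)^{2-\delta}.$$
By Hölder's inequality, every measurable $u:S^\ell\to[0,1]$ satisfies, for large $j$,
$$\rho^\ell u\le(q_j^\ell u)^{1-\epsilon}\exp\big(K\ell\,\delta_N^{2-\delta}\big).$$
Since $\beta<2/(2+\kappa)$, the exponential tends to one if $\delta$ is small. So (4) holds for large $j$, and Proposition 3.2 applies. ■

A family that is Hellinger-Lipschitz in a bounded finite-dimensional parameter satisfies $(E_\kappa)$ for every $\kappa>0$. For such families the theorem holds for every $p>1$.

## 5 Adaptive policies under stability near the true density

In this section $D$ is closed and convex. Put $\beta^*:=1/2$ in general, and $\beta^*:=(4+\kappa)/(4+2\kappa)$ if $D$ satisfies $(E_\kappa)$.

**Theorem 5.1** *Suppose that Assumption 2.1 holds and $D$ is closed and convex. Let $0<\beta<\beta^*$ and $0<\epsilon<1$. There are $\eta>0$ and $N_0$ with the following property.*

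*Let $N\ge N_0$, $\ell=\lceil N^\beta\rceil$ and $H\ge1$. Assign to each $q\in D$, in any way, a list $\mathcal U(q)$ of at most $H$ measurable functions $S^\ell\to[0,1]$. Then there is a randomized estimator $\hat q$, based on $N$ observations and taking finitely many values in $D$, such that for every $\rho\in D$, with probability at least $1-HN^{-\eta}$,*

$$|\rho^\ell u-\hat q^\ell u|<N^{-\eta}\quad\text{and}\quad\rho^\ell u<2\,(\hat q^\ell u+N^{-2})^{1-\epsilon}\qquad\text{for all }u\in\mathcal U(\hat q).\tag{7}$$

We first apply this to control. Assume $p>1/\beta^*$ and choose $1/p<\beta<\beta^*$. Let $\{f_q:q\in D\}$ be any family of stationary policies, not necessarily measurable in $q$, and let $\{\rho_i\}$ be dense in $D$.

**Definition 5.2** *At stage $j$, let $\mathcal U(q)$ consist of $\mathcal U_j(q,f_q)$ and the indicators of $\{q(\xi_0)>\rho_i(\xi_0)\}$, $1\le i\le j$. Let $q_j$ be the estimator given by Theorem 5.1, or a fixed density if $N<N_0$. Let $\hat\pi$ be the policy associated with $(q_j,f_{q_j})$.*

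**Theorem 5.3** *Suppose that Assumptions 2.1 and 2.2 hold and $D$ is closed and convex. Suppose that either $p>2$, or $D$ satisfies $(E_\kappa)$ and $p>1+\kappa/(4+\kappa)$. Let $\rho\in D$ be any density in a neighborhood of which $q\mapsto M(q,f_q)$ is bounded. Then under $\hat\pi$, for every initial state,*
$$\bar J\le\inf_{\delta>0}\ \sup_{q\in D,\ h(q,\rho)<\delta}g(q,f_q)<\infty\quad\text{almost surely.}$$
*In particular, if $f_q$ is optimal for $q$ near $\rho$ and $g^*$ is upper semicontinuous at $\rho$, then $\hat\pi$ is self-optimizing at $\rho$.*

**Proof:** Here $H=2j+2$, so by the Borel–Cantelli lemma (7) holds for all large $j$. This gives (4). For $E=\{q_j>\rho_i\}$ and $i\le j$ it also gives
$$\|q_j-\rho_i\|_1=2\int_E(q_j-\rho_i)\,d\lambda\le2N^{-\eta}+\|\rho-\rho_i\|_1.$$
Thus $\limsup_j\|q_j-\rho\|_1\le2\|\rho-\rho_i\|_1$ for every $i$, and so $q_j\to\rho$. Consequently $M_j$ is eventually bounded and $h_j\to0$. Proposition 3.2 applies. The bound is finite because $g\le M^{1/r}$. ■

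The proof of Theorem 5.1 rests on two lemmas. Choose
$$\beta<\beta'<\beta^*,\qquad0<\sigma<(\beta^*-\beta')/4,\qquad\eta:=\epsilon\sigma/4,\qquad L:=\lceil N^{\beta'}\rceil.$$
Below, "large $N$" is uniform in priors and lists, and includes $2\ell\le L\le N$. We fix versions $\rho(s)\in[1/B(s),B(s)]$ that are jointly measurable in $(\rho,s)$.

For a probability measure $\nu$ on $D$, its mean $\bar\nu:=\int\rho\,\nu(d\rho)$ lies in $D$, since $D$ is closed and convex. With $\mathrm{KL}$ denoting relative entropy, put
$$P_\nu:=\int\rho^L\,\nu(d\rho),\qquad\Delta(\nu):=\mathrm{KL}(P_\nu\,\|\,\bar\nu^L).$$

**Lemma 5.4** *Let $w$ be a prior on $D$ and $w_t$ the posterior given $\xi_0,\dots,\xi_{t-1}$. For large $N$ there is a deterministic $t\le N$ with $E\Delta(w_t)\le N^{-8\sigma}$.*

**Proof:** Put $e_t:=E\,\mathrm{KL}(\rho\|\bar w_t)$, where $\rho\sim w$. Then $e_t=E\log[\rho(\xi_{t'})/\bar w_t(\xi_{t'})]$ for every $t'\ge t$. Given the first $t$ observations, the next $L$ have law $P_{w_t}$, with density $\prod_{i<L}\bar w_{t+i}(\xi_{t+i})$. Hence
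$$E\Delta(w_t)=\sum_{i<L}E\log\frac{\bar w_{t+i}(\xi_{t+i})}{\bar w_t(\xi_{t+i})}=\sum_{i<L}(e_t-e_{t+i}).$$
The posterior mean minimizes the Bayes risk for relative entropy, so $e_t$ is nonincreasing. Sum over $t_0\le t\le N$, where $t_0=\lceil N/2\rceil$. The sum telescopes and is at most $L^2e_{t_0}/2$. So some $t\le N$ has
$$E\Delta(w_t)\le L^2e_{t_0}/N.$$

Always $e_{t_0}\le2\int B\log B\,d\lambda$. Under $(E_\kappa)$, compare the posterior mean with $\tilde\rho_{t_0}$. Since $\mathrm{KL}(\rho\|q)\le\int B(\rho-q)^2d\lambda$, (2) and Lemma 3.3 give $e_{t_0}\le KN^{-(2-\delta)/(2+\kappa)}$. In both cases $E\Delta(w_t)\le KN^{2\beta'-2\beta^*+\delta}$ for arbitrarily small $\delta>0$. ■

Let $\Gamma(q)$ be the set of $\rho\in D$ for which (7) fails when $\hat q=q$.

**Lemma 5.5** *For large $N$, every probability measure $\nu$ on $D$ satisfies, with $\Delta=\Delta(\nu)$,*
$$\nu(\Gamma(\bar\nu))\le\Delta+\sqrt\Delta+4N^{-3}+H\big(N^{2\sigma}\sqrt{2\Delta}+2N^{-\epsilon\sigma/2}\big).$$

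**Proof:** Write $q=\bar\nu$ and $P=P_\nu$, and index the $L$ coordinates by $1,\dots,L$.

*Additive bound.* For $u\in\mathcal U(q)$ put $\tilde u=u-q^\ell u$. Let $\tilde u\otimes\tilde u$ act on the first $2\ell$ coordinates. Its $q^L$-mean is zero, so Pinsker's inequality gives
$$\int(\rho^\ell u-q^\ell u)^2\nu(d\rho)=P(\tilde u\otimes\tilde u)\le\|P-q^L\|\le\sqrt{2\Delta}.$$
Thus, outside a set of $\nu$-measure at most $N^{2\sigma}\sqrt{2\Delta}$,
$$|\rho^\ell u-q^\ell u|<N^{-\sigma}.\tag{8}$$

*A truncated likelihood ratio.* Fix an integer $n_0>2/(\beta'-\beta)$ and put
$$\zeta=\frac{\epsilon\sigma}{32n_0},\qquad b=4\zeta\log N,\qquad R=4n_0b,$$
so that $e^R=N^{\epsilon\sigma/2}$. Let $S_N=\{B\le N^\zeta\}$. For large $N$ we have $R\ge4$ and $\int_{S\setminus S_N}B\,d\lambda\le N^{-4}$.

Let $\Lambda=\log(dP/dq^L)$. Let $\Lambda'$ be $\Lambda$ evaluated after replacing every coordinate outside $S_N$ by a fixed point of $S_N$. Then $P(\Lambda\ne\Lambda')\le N^{-3}$. The function $\Lambda'$ is symmetric, and changing one coordinate changes it by at most $b$. The same is true of
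$$\Psi:=\min\{(\Lambda')^+,R\}.$$
We have $P\Lambda=\Delta$ and $P\Lambda^-\le P(e^{-\Lambda}-1)^+=\frac12\|P-q^L\|\le\sqrt\Delta$. Therefore $P\Psi\le\Delta+\sqrt\Delta+RN^{-3}$. Outside a set of $\nu$-measure at most $\Delta+\sqrt\Delta+4N^{-3}$, it follows that
$$\rho^L\Psi\le R/4.\tag{9}$$

*The first $\ell$ coordinates have little influence on $\Psi$.* Fix $\rho$ satisfying (9). Under $\rho^L$, the martingale $Z_i=E[\Psi\mid\xi_1,\dots,\xi_i]$ has increments bounded by $b$. Condition on $\xi_1,\dots,\xi_{i-1}$ and consider the variables
$$E[\Psi\mid\xi_1,\dots,\xi_{i-1},\xi_n]-Z_{i-1},\qquad i\le n\le L.$$
They are projections of $\Psi-Z_{i-1}$ onto mutually orthogonal subspaces. By symmetry each has the law of $Z_i-Z_{i-1}$. Bessel's inequality gives
$$E[(Z_i-Z_{i-1})^2\mid\xi_1,\dots,\xi_{i-1}]\le\frac{R^2}{L-i+1}.$$
The first $\ell$ conditional variances therefore sum to at most $v:=2R^2\ell/L$.

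Freedman's inequality [6, Theorem 1.6] gives $\rho^L(Z_\ell-Z_0\ge y)\le(ev/(by))^{y/b}$ for $y>0$. With $y=R/4$, and for large $N$,
$$\rho^L(Z_\ell>R/2)\le(32e\,n_0\ell/L)^{n_0}\le N^{-2}.$$
On $\{Z_\ell\le R/2\}$, Markov's inequality shows that $\Lambda'<R$ has conditional probability at least $1/2$ given the first $\ell$ coordinates. Consequently, for every $u\in\mathcal U(q)$,
$$\rho^\ell u\le2\rho^L(u1\{\Lambda'<R\})+N^{-2}.\tag{10}$$

*Multiplicative bound.* Put $y=q^\ell u+N^{-2}$. Then
$$\int\rho^L(u1\{\Lambda'<R\})\,\nu(d\rho)=P(u1\{\Lambda'<R\})\le e^Rq^\ell u+N^{-3}\le N^{\epsilon\sigma/2}y.$$
By Markov's inequality and (10), outside a further set of $\nu$-measure at most $2N^{-\epsilon\sigma/2}$,
$$\rho^\ell u<N^{\epsilon\sigma}y+N^{-2}\le2N^{\epsilon\sigma}y.$$
If $y\le N^{-\sigma}$, the right side is at most $2y^{1-\epsilon}$. If $N^{-\sigma}<y\le1$, then (8) gives $\rho^\ell u<2y\le2y^{1-\epsilon}$. If $y>1$, the second inequality in (7) is trivial. The first follows from (8) because $\eta\le\sigma$. Adding the exceptional measures over $u\in\mathcal U(q)$ proves the lemma. ■

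**Proof of Theorem 5.1.**

By (2), $D$ is a closed, bounded, convex subset of the separable space $L_2(\lambda)$. It is therefore compact and metrizable in the weak topology, which has the same Borel sets as the norm topology.

For bounded measurable $u$, the map $\rho\mapsto\rho^nu$ is weakly continuous. This is clear for products of functions of one coordinate, and follows in general by approximation in $L_2(\lambda^n)$. Hence every $\Gamma(q)$ is weakly closed.

The functions $\nu\mapsto\nu(\Gamma(q))$ are thus upper semicontinuous on the compact metrizable space of priors. By the Lindelöf property, their infimum over $q\in D$ equals their infimum over a fixed sequence $q^{(1)},q^{(2)},\dots$.

Given a prior $w$, take $t$ from Lemma 5.4. By Lemma 5.5 and Jensen's inequality, for large $N$,
$$E\inf_{q\in D}w_t(\Gamma(q))\le\tfrac12HN^{-\eta}.$$
Consider the estimator that minimizes $w_t(\Gamma(q))$ over $q^{(1)},\dots,q^{(n)}$. As $n\to\infty$, its Bayes probability of failure decreases to the left side.

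A randomized estimator with finitely many values is a finite family of measurable functions $v_q:S^N\to[0,1]$ with sum one. These estimators form a convex set. The probability of failure,
$$\mathcal R(v,\rho)=\sum_q(\rho^Nv_q)\,1_{\Gamma(q)}(\rho),$$
is affine in $v$ and upper semicontinuous in $\rho$. So $\int\mathcal R(v,\rho)\,w(d\rho)$ is affine in each argument and upper semicontinuous on the compact convex set of priors. The minimax theorem [5] gives
$$\inf_v\sup_{\rho\in D}\mathcal R(v,\rho)=\sup_w\inf_v\int\mathcal R(v,\rho)\,w(d\rho)\le\tfrac12HN^{-\eta}.$$
Hence some $v$ has failure probability at most $HN^{-\eta}$ for every $\rho\in D$. ■

## 6 Examples

Let $S=[0,1]^k$ with Lebesgue measure, and let $D_2$ be the class $D_B$ for $B\equiv2$.

**A queue at the edge of stability.** Take $k=1$, $D=D_2$, and the queue of [20],
$$x_{t+1}=(x_t+a_t-\xi_t)^+,$$
now with $a_t\in[0,1]$ and any measurable cost $0\le c\le K(1+x)$. Assumption 2.2 holds with $G=\{(0,0)\}$, $m$ the point mass at $0$, and $\pi^0\equiv0$. Let $\bar q\in[1/4,3/4]$ be the mean of $q$, and put
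$$f_q(x)=\big(\bar q-6/(1+x)\big)^+.$$

Under $q$, Taylor's formula shows that $V=(1+x)^6$ has drift at most $-V^{2/3}$ outside a bounded interval, uniformly in $q$. By [12], the return time to that interval has a uniformly bounded third moment. From the interval, a run of disturbances exceeding $7/8$ leads to a renewal in bounded time with probability bounded below. Since $C\le K\tau^2$, we obtain $\sup_qM(q,f_q)<\infty$ for $p=3$, $r=3/2$.

So the first assertion of Theorem 5.3 applies to this family. Yet $f_q$ has positive drift at infinity under every density with mean less than $\bar q$. No Lyapunov function works for all pairs of nearby densities.

**Sharpness of the thresholds.** For $\alpha>0$, let $D^\alpha$ be the set of $q\in D_2$ with $\|q-1\|_{C^\alpha}\le1$. The Hölder norm involves derivatives up to order $\lceil\alpha\rceil-1$. This class is closed and convex, and satisfies $(E_\kappa)$ with $\kappa=k/\alpha$ [14]. The thresholds in Theorems 4.2 and 5.3 become $1+k/(2\alpha)$ and $1+k/(4\alpha+k)$.

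**Theorem 6.1** *Let $\alpha>0$, $k\ge1$ and $\delta_0>0$. There is a closed set $D'\subset D^\alpha$ for which the following holds in each of the cases*

*a) $1<p<1+k/(2\alpha)$ and $D'':=D'$;*

*b) $1<p<1+k/(4\alpha+k)$ and $D'':=D_2$.*

*There is a model with a countable state space, finite action sets, costs in $\{0,1\}$ and an initial state $z$, satisfying Assumption 2.2 for $D=D_2$, such that:*

*i) every $q\in D''$ has an optimal stationary policy $f_q$, $\sup_{D''}M(q,f_q)<\infty$, and $g^*$ is continuous and at most $\delta_0$ on $D''$;*

*ii) for every policy $\pi$ there is $\rho\in D'$ with $J_\rho(\pi,z)=1$ and $\bar J=1$ almost surely.*

Case (a) shows that Theorem 4.2 is sharp for $D^\alpha$ and that convexity cannot be omitted from Theorem 5.3. Case (b) shows that Theorem 5.3 is sharp for $D^\alpha$. Letting $\alpha\to0$, we see that for the class $D_2$ no finite $p$ gives the conclusion of Theorem 4.2, and no $p<2$ gives that of Theorem 5.3.

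**Proof:** *The densities.* Choose disjoint cubes in $S$ of side $2^{-i}$, $i\ge1$. Put $\omega_i=2^{i!}$ and divide the $i$-th cube into $d_i=(2^{-i}\omega_i)^k=\omega_i^{k-o(1)}$ cells of side $1/\omega_i$.

Let $\chi$ equal $1$ on one half of the unit cube and $-1$ on the other. Let $\phi$ be smooth and compactly supported in the open unit cube, with $\int\phi=0$ and $a_0:=\int\phi\chi>0$. Write $\phi_{i,v},\chi_{i,v}$ for their copies on cell $v$ of level $i$. For signs $\theta_{i,v}=\pm1$ put
$$\rho_\theta=1+\sum_i\omega_i^{-\alpha}\sum_v\theta_{i,v}\phi_{i,v}.$$
The supports are disjoint, so $\rho_\theta\in D^\alpha$ if $\phi$ is scaled by a small constant. Let $D'$ be the compact set of these densities.

Fix a level $i$ and drop the index. For $q\in D_2$ define $\mu(q)\in[-2,2]^d$ by $\mu_v=\omega^k\int\chi_v\,q\,d\lambda$. Then $\mu_v(\rho_\theta)=\delta\theta_v$, where $\delta=a_0\omega^{-\alpha}$. On $\mathbb R^d$ use $\langle y,y'\rangle=d^{-1}\sum_v y_vy'_v$ and its norm $|\cdot|$.

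*The inspection.* By the hypothesis on $p$, we can choose $\gamma_0,\gamma$ with
$$p\gamma_0<\gamma<2\alpha+k,\qquad\gamma_0>2\alpha\ \text{ in case (a)},\qquad\gamma_0>2\alpha+k/2\ \text{ in case (b)}.$$
Let $\hat\mu,\hat\mu'$ be empirical versions of $\mu$ from two independent samples of size $\lceil\omega^{\gamma_0}\rceil$. Their covariance matrices are bounded by $s^2$ times the identity, where $s^2=2\omega^{k-\gamma_0}$. The controller will declare a vector $y$, which is tested as follows.

* In case (a), $y\in\{-\delta,\delta\}^d$ and $W=2\delta^2-2\langle y,\hat\mu\rangle$. Then $\operatorname{Var}W\le4s^2\delta^2/d$.
* In case (b), $y$ belongs to a finite $\delta/4$-net of $[-2,2]^d$, and $W=\langle\hat\mu-y,\hat\mu'-y\rangle$ is the usual quadratic goodness-of-fit statistic (cf. [11]). Then $\operatorname{Var}W\le2s^2|y-\mu|^2/d+s^4/d$.

In both cases, uniformly over $q\in D''$ and $y$, as $i\to\infty$,
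$$EW=|y-\mu|^2,\qquad\operatorname{Var}W=o\big(\delta^2\max\{\delta^2,|y-\mu|^2\}\big).$$

An inspection computes $\lceil\log^2\omega\rceil$ independent copies of $W$ and rejects if at least half exceed $\delta^2/8$. It takes a fixed number $\omega^{\gamma_0+o(1)}$ of steps. By the inequalities of Chebyshev and Hoeffding, for large $i$ and with error probability at most $\exp(-\frac18\log^2\omega)$,

$$\text{it accepts if }|y-\mu|\le\delta/4,\qquad\text{and rejects if }|y-\mu|\ge\delta/2.\tag{11}$$

Each $q\in D''$ has a declaration with $|y-\mu(q)|\le\delta/4$.

*The model.* The process runs in tours from $z$ to $z$. A tour first moves deterministically to a state $z'$. It then tosses a fair coin until the first head. The tosses are produced by von Neumann's pairing procedure, applied to the indicator that the disturbance lies in a fixed half of $S$. The duration of this phase has all moments bounded on $D_2$, and its mean is continuous in the density.

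If the number of tosses equals $\lceil\gamma\, i!\rceil$ for some $i\ge i_0$, where $i_0$ is large, the tour has level $i$. This has probability of order $\omega_i^{-\gamma}$. Otherwise the tour ends.

In a tour of level $i$, the controller declares $y$ and the inspection is run on the following disturbances. Acceptance ends the tour. Rejection is followed by $\Pi_i=\lceil\omega_i^{2\gamma}\rceil$ penalty steps of cost $1$, and then the tour ends. All other steps cost $0$.

The state records the phase, the counters, the declaration, and the half-cells hit during the current inspection. So $X$ is countable. Every policy returns to $z$ almost surely. Assumption 2.2 holds with $G$ the single pair at $z$, $m$ the point mass at $z'$, $\psi=1$ and $B_0=2$. Under $P_q^{q,f}$, each visit to $z$ triggers a renewal independently with probability $1/2$.

*Proof of (i).* Let $f_q$ make, at each level, a declaration of least rejection probability under $q$. By (11), the inspection and penalty contribute to the $p$-th moment of a tour at most
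$$K\sum_{i\ge i_0}\omega_i^{-\gamma}\Big(\omega_i^{p\gamma_0+o(1)}+\omega_i^{2p\gamma}e^{-\frac18\log^2\omega_i}\Big)<\infty.$$
A cycle is a geometric sum of tours and $C\le\tau$, so $M(q,f_q)$ is bounded on $D''$.

Let $\tau_0(q)$ and $\tau_1(q)$ be the mean zero-cost time and the mean penalty time of a tour under $f_q$. Then $g(q,f_q)=\tau_1/(\tau_0+\tau_1)$. Both means are uniformly convergent series of continuous functions on $D''$. Also $\tau_0\ge1$, and $\tau_1\le\delta_0$ if $i_0$ is large.

Under any policy, the zero-cost times of successive tours are i.i.d. with mean $\tau_0(q)$. The conditional probability of rejection at each level is at least that under $f_q$. Apply the martingale strong law to the penalties of levels at most $I$, and let $I\to\infty$. The lower limit of the average cost is then almost surely at least $\tau_1/(\tau_0+\tau_1)$. By Fatou's lemma, $g^*(q)=g(q,f_q)$.

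*Proof of (ii).* Fix $\pi$, and let the signs $\theta_{i,v}$ be independent and uniform. Consider the first $n_i=i\,2^{\lceil\gamma i!\rceil}$ tours. With probability tending to one:

* one of them has level $i$;
* none has a higher level;
* their coin tossing takes at most $i\,n_i$ steps in total.

An inspection and penalty of lower level take at most $\omega_{i-1}^K=\omega_i^{o(1)}$ steps. So, whatever the controller does, with probability tending to one the first declaration $y$ of level $i$ is made by a deterministic time $t_i=\omega_i^{\gamma+o(1)}$. Define $y$ to be a fixed vector if it is not.

Thus $y$ is a function of $t_i$ disturbances and independent randomization. Condition on the signs of the other levels, and compare $\rho_\theta$ with the density obtained by deleting level $i$. The mutual information between the level-$i$ signs and $y$ is at most
$$Kt_i\,\omega_i^{-2\alpha}=o(d_i),$$
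because $\gamma<2\alpha+k$.

For a fixed $y$, the inequality $|y-\mu(\rho_\theta)|<\delta/2$ requires the signs of $y$ and $\theta$ to differ in fewer than $d_i/4$ coordinates. This has prior probability at most $e^{-d_i/8}$. Fano's inequality therefore gives
$$P\big(|y-\mu(\rho_\theta)|<\delta/2\big)\le\frac{o(d_i)+\log2}{d_i/8}\to0.$$

By (11), with probability tending to one a penalty of length $\Pi_i$ starts by time $t_i+\omega_i^{\gamma_0+o(1)}=o(\Pi_i)$. The average cost over the first $\Pi_i$ steps thus tends to $1$ in probability, under the joint law of $\theta$ and the process. Fatou's lemma for bounded sequences gives $J_{\rho_\theta}(\pi,z)=1$ for almost every $\theta$. A second application gives $\bar J=1$ almost surely for each such $\theta$. ■

## 7 Concluding remarks

The lower envelope in Assumption 2.1, which is not needed under the uniform stability of [20], cannot simply be dropped here. Let $S=\{1,2,\dots\}\times\{\pm1\}$, $\lambda(i,v)=2^{-i-1}$ and $\rho_\theta(i,v)=2\cdot1\{v=\theta_i\}$. This class satisfies $(E_\kappa)$ for every $\kappa>0$. Take $X=\{0,1,\dots\}$, sign sequences as actions, and
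$$F(x,a,(i,v))=i\,1\{a_i\ne v\},\qquad c(x,a)=4^x-1.$$
The action $a=\theta$ keeps the process at $0$ at no cost. If $\theta$ is uniformly random, however, any policy errs with conditional probability $1/2$ at the first appearance of each $i$. For all large $i$ this appearance occurs before time $i2^i$. Hence $\bar J=\infty$ almost surely, for almost every $\theta$.

Our results leave the critical values of $p$ themselves undecided. They are also existence results: the estimator of Theorem 5.1 comes from a minimax theorem, and we give no efficient way to compute it. Finally, since nothing is assumed about the cost of returning under $\pi^0$, the finitely many interrupted cycles may have infinite expected cost. This is why the theorems are stated for the almost sure criterion.
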